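# Turnpikes at Every Radius in Wasserstein Distributionally Robust Linear-Quadratic Control with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic control when, at each stage, an adversary selects the disturbance law from a 2-Wasserstein ball. Unlike its penalized relaxation, this problem generally has nonquadratic value functions and nonlinear optimal policies. We assume stabilizability and observability, that the noise controls the nominal closed loop, and that the center of the ball has a finite fourth moment and a positive $C^1$ density with integrable gradient. For every radius, we prove that relative value iteration converges geometrically and that the joint law of the optimal state, control and disturbance has a two-sided exponential turnpike in the 2-Wasserstein distance. If the centers are only $\varepsilon$-close to such a law, as empirical distributions are, the turnpike holds up to a power of $\varepsilon$, uniformly in the horizon. This term cannot be deleted: for every data set and every radius exceeding half its width, there is a scalar system whose optimal state oscillates over the entire horizon.

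## I. Introduction

### A. Background

Wasserstein distributionally robust control protects a system against every disturbance law within a prescribed distance of a nominal one [2]. Even for linear dynamics and quadratic costs, the resulting dynamic program has no known closed-form solution. The constraint is therefore usually replaced by a penalty, which restores a Riccati equation when the penalty is large enough [2]–[4].

Wu and Ji [1] showed that the penalized problem has an exponential turnpike for the mean and the covariance. They used it to replace most of a long-horizon policy by a stationary one, and asked when the actual state distributions have a turnpike. We address these questions for the constrained problem that the penalty stands in for.

The constraint causes three difficulties. Its multiplier depends on the state, so the moments satisfy no closed recursion. The adversary's pointwise problem need not be concave, so its optimal transport can jump and leave holes in the worst-case law. Finally, a Wasserstein ball contains mutually singular laws, so mixing is not inherited from the center.

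### B. Related work

The constrained problem appears in [2] and in [3, Sec. 2.3]. Kim and Yang [3] bound its finite-horizon and average costs from above through the penalized problem. Wang and Blanchet [5] prove Lipschitz regularity of discounted Wasserstein-robust value functions. Taşkesen et al. [6] obtain stationary linear optimal policies for a different ambiguity set, in which the noise terms are orthogonal across stages. McAllister and Mohajerin Esfahani [7] give closed-loop guarantees for predictive control with affine policies. For deterministic stagewise bounded disturbances, Mannini and Rawlings [8] observe a turnpike of Riccati matrices numerically and leave its analysis open. Turnpikes without an adversary are studied in [9]–[11]. We know of no turnpike theorem for stagewise Wasserstein constraints.

Shen, Stannat and Obermayer [12] obtain contraction of risk-sensitive Bellman operators by assuming a one-step Doeblin condition for the risk map. Here a multistep substitute has to be proved, and this is the main task. We then apply the Hairer–Mattingly proof of Harris' theorem [13] to the linearized Bellman operator; for such linearizations see [14]. Our volume estimate is in the spirit of McCann [15] and of the method of sliding paraboloids [16].

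### C. Contributions

The first three results hold at every radius, under Assumptions 1 and 2 below.

- *Stationary reference.* The ergodic Bellman equation has a solution with Lipschitz gradient. It is unique, up to a constant, among convex Lipschitz perturbations of the nominal quadratic. Its closed loop has a unique invariant law.
- *Distributional turnpike.* Values, policies and closed-loop laws approach this reference exponentially, up to a term that vanishes when the centers equal the reference law. The condition $\operatorname{range}\Xi\subseteq\operatorname{range}B$ of [1] and the $H_\infty$-type threshold are not needed.
- *Performance guarantees.* Hybrid and receding-horizon policies have exponentially small cost gaps, up to a per-stage term linear in the error of the centers.
- *Failure for bounded data.* Around an empirical distribution, even the mean turnpike can fail once the radius exceeds half the width of the data. This happens for systems whose penalized problem does have a turnpike.

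### D. Organization of the paper

Section II states the problem and the main result. Section III analyzes one Bellman step, and Section IV constructs the reference. Section V gives the turnpike estimates, Section VI the counterexample, and Section VII concludes. Longer proofs are in the appendices.

## II. Problem formulation and main result

### A. System model

Consider
$$x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\ w_t\in\mathbb R^k, \tag{1}$$
with stage cost $x^\top Qx+u^\top Ru$ and terminal cost $x_N^\top Q_fx_N$, where $Q,Q_f\succeq0$ and $R\succ0$. The initial state satisfies $D_0:=(1+\mathbb E|x_0|^2)^{1/2}<\infty$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is observable. Let $P\succ0$ be the stabilizing solution of the ordinary LQR Riccati equation, $K$ its gain, and $A_c:=A+BK$. The pair $(A_c,\Xi)$ is controllable.

The nominal law at stage $t$ is $\nu_t\in\mathcal P_2(\mathbb R^k)$. It may be empirical, uncentered and time-varying.

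**Assumption 2.** There is a reference law $\nu$ with a finite fourth moment and a positive $C^1$ density $f$ with $\nabla f\in L^1$, such that
$$\varepsilon:=\max_tW_2(\nu_t,\nu)\le1 .$$

*Remark 1.* Controllability means that the nominal closed loop has a nonsingular stationary covariance. It holds if $\Xi$ has rank $n$, and it also allows $k<n$. The two-dimensional example of [1] satisfies it, while the six-dimensional one does not. Nondegenerate Gaussian laws and Gaussian kernel density estimates satisfy Assumption 2 with $\varepsilon=0$. If all $\nu_t$ equal the empirical law of $M$ independent samples of $\nu$, then $\varepsilon\to0$ almost surely as $M\to\infty$.

### B. Wasserstein-constrained minimax formulation

Fix any $\theta>0$ and put $\mathbb B(\nu'):=\{\mu:W_2(\mu,\nu')\le\theta\}$. After observing $(x_t,u_t)$, the adversary chooses the conditional law of $w_t$ in $\mathbb B(\nu_t)$. Policies are universally measurable. The value functions satisfy $V_N(x)=x^\top Q_fx$ and
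$$
\begin{aligned}
F_t(y)&:=\sup_{\mu\in\mathbb B(\nu_t)}\int V_{t+1}(y+\Xi w)\,d\mu(w),\\
V_t(x)&=\min_u\mathcal Q_t(x,u),\qquad \mathcal Q_t(x,u):=x^\top Qx+u^\top Ru+F_t(Ax+Bu).
\end{aligned}\tag{2}
$$
An *optimal pair* consists of policies that attain both extrema. Such pairs exist by Lemmas 1 and 2 below and the Jankov–von Neumann selection theorem [17]. The adversary's optimal policy need not be unique.

### C. Main result in brief

Under Assumptions 1 and 2, for every $\theta>0$ there are a law $\mathcal L^e$ on $\mathbb R^{n+m+k}$ and constants $C,\alpha>0$ and $\rho\in(0,1)$ such that every optimal pair satisfies
$$W_2\big(\operatorname{Law}(x_t,u_t,w_t),\mathcal L^e\big)\le CD_0\big(\rho^t+\rho^{N-t}+\varepsilon^\alpha\big),\qquad 0\le t<N. \tag{3}$$

Except in Section VI and Appendix D, the positive constants $C,c,\alpha$ and $\rho<1$ depend only on $(A,B,\Xi,Q,R,Q_f,\theta,\nu)$ and may change between occurrences. They never depend on $N$, $t$, $(\nu_t)$ or the initial law.

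## III. Value function and worst-case distribution

Assumptions 1 and 2 are in force throughout Sections III–V.

### A. Structure of the value function

Let $P_t$ and $K_t$ be the ordinary LQR matrices with $P_N=Q_f$, and let $A_t:=A+BK_t$. It is classical that
$$\|P_t-P\|+\|K_t-K\|\le C\rho^{N-t}; \tag{4}$$
see [1, Lemma 3] with $W=BR^{-1}B^\top$. Fix a norm $|\cdot|_*$ for which $\|A_c\|_*<1$. The matrices $A_t$ are bounded, and all but a bounded number of them satisfy $\|A_t\|_*\le(1+\|A_c\|_*)/2$.

Put $S:=\Xi^\top P\Xi$. For a convex Lipschitz function $\varphi$, define
$$
\begin{aligned}
\mathcal F\varphi(y)&:=\sup_{\mu\in\mathbb B(\nu)}\int\big[2y^\top P\Xi w+w^\top Sw+\varphi(y+\Xi w)\big]d\mu(w),\\
\mathcal T\varphi(x)&:=\min_b\big\{b^\top(R+B^\top PB)b+\mathcal F\varphi(A_cx+Bb)\big\}.
\end{aligned}\tag{5}
$$
Completing the square with $u=Kx+b$ shows that a Bellman step with center $\nu$ maps $x^\top Px+\varphi$ to $x^\top Px+\mathcal T\varphi$. Let $b_\varphi(x)$ be the unique minimizer in (5), and let $y_\varphi(x):=A_cx+Bb_\varphi(x)$.

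**Lemma 1.** Let $\mathcal C$ be the convex set of convex functions that are $L$-Lipschitz for $|\cdot|_*$. For a sufficiently large $L$, independent of $N$ and $(\nu_t)$, the following hold.

1. $\mathcal T\mathcal C\subseteq\mathcal C$, and $|b_\varphi|\le C$ for $\varphi\in\mathcal C$.
2. $V_t(x)=x^\top P_tx+\varphi_t(x)$ with $\varphi_t\in\mathcal C$. The unique optimal control is $\pi_t^*(x)=K_tx+b_t(x)$, with $|b_t|\le C$.
3. If each $u_t$ equals $\pi_t^*(x_t)$ or $Kx_t+b_\varphi(x_t)$ with $\varphi\in\mathcal C$, then $\mathbb E|x_t|^2\le CD_0^2$ against every adversary.

*Proof.* Suprema and partial minimization preserve convexity. Means are bounded on the ball, so $\operatorname{Lip}\mathcal F\varphi\le C+\operatorname{Lip}\varphi$ and
$$\operatorname{Lip}\mathcal T\varphi\le\|A_c\|_*(C+\operatorname{Lip}\varphi).$$
Comparison with $b=0$ bounds the minimizer. The functions $\varphi_t$ arise from $\varphi_N=0$ by (5), with $(P_{t+1},A_t,\nu_t)$ in place of $(P,A_c,\nu)$. The same inequality and the bounds on $\|A_t\|_*$ therefore give statement 2. Those bounds also give statement 3, since $\mathbb E|w_t|^2\le C$. ∎

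### B. The inner maximization

Let $\nu'\in\mathcal P_2(\mathbb R^k)$ be arbitrary. Let $V(x)=x^\top\tilde Px+\varphi(x)$, with $\tilde P\succeq0$ and $\varphi$ convex and Lipschitz. Call a random pair $(\hat w,w)$ *feasible* if $\hat w\sim\nu'$ and $\mathbb E|w-\hat w|^2\le\theta^2$. Let $F(y)$ be the supremum of $\mathbb EV(y+\Xi w)$ over feasible pairs.

Strong duality [18, Thm. 1] provides a multiplier $\lambda\ge0$ with
$$F(y)=\lambda\theta^2+\int\sup_w\big\{V(y+\Xi w)-\lambda|w-\hat w|^2\big\}\,d\nu'(\hat w). \tag{6}$$
Let $\operatorname{gap}(\hat w,w)\ge0$ be the amount by which $w$ falls short of the inner supremum. Every feasible pair then satisfies
$$F(y)-\mathbb EV(y+\Xi w)=\mathbb E\operatorname{gap}(\hat w,w)+\lambda\big(\theta^2-\mathbb E|w-\hat w|^2\big). \tag{7}$$

**Lemma 2.** The supremum $F(y)$ is attained, and $\lambda\ge\lambda_{\max}(\Xi^\top\tilde P\Xi)$. For an optimal feasible pair, $\lambda\mathbb E|w-\hat w|^2=\lambda\theta^2$. Almost surely its gap vanishes and
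$$2\lambda(w-\hat w)=\Xi^\top p\qquad\text{for all }p\in\partial V(y+\Xi w). \tag{8}$$

*Proof.* See Appendix A.

### C. The worst-case transport map

The key observation is that maximizing a convex function moves points apart. Write $|v|_\Lambda^2:=v^\top\Lambda v$.

**Lemma 3.** Let $\psi$ be convex and Lipschitz on $\mathbb R^k$, and let $\Lambda\succ0$. Let $v(a)$ be a Borel selection of maximizers of $v\mapsto\psi(a+v)-|v|_\Lambda^2$. Then $|v|\le\operatorname{Lip}\psi/(2\lambda_{\min}(\Lambda))$. Moreover, for all $\tau\ge0$ and all Borel $g\ge0$,
$$\int g(a+\tau v(a))\,da\le\int g(a)\,da. \tag{9}$$

*Proof.* Optimality forces $\partial\psi(a+v(a))=\{2\Lambda v(a)\}$, which gives the bound. With $v=v(a)$ and $v'=v(a')$,
$$\psi(a'+v')-|v'|_\Lambda^2\ge\psi(a'+v)-|v|_\Lambda^2\ge\psi(a+v)-|v|_\Lambda^2+2v^\top\Lambda(a'-a).$$
Adding the symmetric inequality gives $(v-v')^\top\Lambda(a-a')\ge0$. Hence $a\mapsto a+\tau v(a)$ has an inverse on its image that is $1$-Lipschitz for $|\cdot|_\Lambda$. This inverse does not increase volume, which proves (9). ∎

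Let $\mathsf U_r$ denote the uniform law on $[-r,r]^k$.

**Lemma 4.** For $\varphi\in\mathcal C$ and $y\in\mathbb R^n$, the maximizer $\mu_{\varphi,y}$ in $\mathcal F\varphi(y)$ is unique. It is the law of $w^*=w_\varphi(y,\hat w)$, where $\hat w\sim\nu$ and $w_\varphi$ is Borel. The following hold uniformly in $\varphi$ and $y$.

1. $|w^*|\le C(1+|\hat w|)$ almost surely.
2. There is $\ell$ such that, for each $r>\ell$ and some $c_r>0$, the measure $\mathsf U_r\wedge(\mu_{\varphi,y}/c_r)$ has mass at least $(1-\ell/r)^k$.
3. If a feasible pair $(\hat w,w)$ with center $\nu$ is $\eta$-optimal for $\mathcal F\varphi(y)$, then
$$\mathbb E|w-w^*|^{2/3}\le C\eta^{1/3},\qquad \mathbb E|w-w^*|^2\le C\eta^{1/5}. \tag{10}$$

*Proof.* See Appendix A.

By statement 2, the holes of a worst-case law fill only a fraction $O(1/r)$ of a cube of size $r$, whatever the radius $\theta$.

## IV. Stationary reference

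### A. Regularity and mixing

Put $\mathcal D:=\mathcal T^n\mathcal C$. This set contains $\mathcal T^j\mathcal C$ for all $j\ge n$.

**Proposition 1.** For $\varphi\in\mathcal D$, the functions $\varphi$ and $\mathcal F\varphi$ are differentiable, and $\nabla\varphi$, $\nabla\mathcal F\varphi$ and $b_\varphi$ are $C$-Lipschitz.

For $\varphi\in\mathcal C$, let $\mathsf P_\varphi(x,\cdot)$ be the law of $y+\Xi w$, where $y=y_\varphi(x)$ and $w\sim\mu_{\varphi,y}$.

**Proposition 2.** For each $r_0$ there is $\delta_0>0$ with the following property. If $\varphi_1,\dots,\varphi_n$ are any elements of $\mathcal D$ and $|x|,|x'|\le r_0$, then $\mathsf P_{\varphi_1}\cdots\mathsf P_{\varphi_n}(x,\cdot)$ and $\mathsf P_{\varphi_1}\cdots\mathsf P_{\varphi_n}(x',\cdot)$ have a common part of mass at least $\delta_0$.

*Proof.* Both propositions are proved in Appendix B.

### B. The ergodic Bellman equation

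Define the seminorm $[\psi]:=\sup_x|\psi(x)-\psi(0)|/(1+|x|^2)$.

**Proposition 3.** Any product $\mathsf P$ of $j$ kernels $\mathsf P_\varphi$ with indices in $\mathcal D$ satisfies
$$[\mathsf P\psi]\le C\rho^j[\psi]. \tag{11}$$
Moreover, for all $\varphi,\varphi'\in\mathcal C$,
$$[\mathcal T^j\varphi'-\mathcal T^j\varphi]\le C\rho^j[\varphi'-\varphi]. \tag{12}$$

*Proof.* See Appendix B.

**Theorem 1.** Under Assumptions 1 and 2, there is a unique pair $(g^e,\varphi^e)$ with $g^e\in\mathbb R$, $\varphi^e$ convex and Lipschitz, $\varphi^e(0)=0$, and
$$\mathcal T\varphi^e=g^e+\varphi^e .$$
The bias $h(x):=x^\top Px+\varphi^e(x)$ has a Lipschitz gradient, and the policy $\pi^e(x):=Kx+b_{\varphi^e}(x)$ is Lipschitz. The kernel $\mathsf P_e:=\mathsf P_{\varphi^e}$ has a unique invariant law $\mu^e$. This law has a finite fourth moment, and every $\mu\in\mathcal P_2(\mathbb R^n)$ satisfies
$$\|\mu\mathsf P_e^j-\mu^e\|_{\rm TV}\le C\rho^j\int(1+|x|^2)\,d\mu. \tag{13}$$

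*Proof.* Modulo constants, $\mathcal C$ is bounded and complete for $[\cdot]$. By (12), an iterate of $\mathcal T$ is a contraction, which gives a unique fixed point modulo constants. Uniqueness among all convex Lipschitz functions follows because $L$ can be enlarged. Since $\varphi^e\in\mathcal D$, Proposition 1 gives the regularity.

Applying (11) to bounded $\psi$ yields
$$\|\mu\mathsf P_e^j-\mu'\mathsf P_e^j\|_{\rm TV}\le C\rho^j\int(1+|x|^2)\,d(\mu+\mu').$$
Thus the laws of the chain started at $0$ form a Cauchy sequence. Their fourth moments are bounded by Lemma 4(1) and the stability of $A_c$. The limit is invariant and satisfies (13). It attracts every starting point, so it is the only invariant law. ∎

The reference $\mathcal L^e$ in (3) is the law of $\big(x,\pi^e(x),w_{\varphi^e}(y_{\varphi^e}(x),\hat w)\big)$, where $x\sim\mu^e$ and $\hat w\sim\nu$ are independent.

## V. Turnpike estimates

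### A. Value functions and policies

**Theorem 2.** Under Assumptions 1 and 2, there is $\rho_1\in(0,1)$ such that, with $\eta_t:=\varepsilon+\rho_1^{N-t}$, for all $0\le t<N$ and all $x$,
$$
\begin{gathered}
|V_t(x)-V_t(0)-h(x)|+|\pi_t^*(x)-\pi^e(x)|^2\le C\eta_t(1+|x|^2),\\
|V_t(0)-V_{t+1}(0)-g^e|\le C\eta_t .
\end{gathered}\tag{14}
$$

*Proof.* Given $w$ with law in $\mathbb B(\nu_t)$, glue optimal couplings [19] to obtain $\hat w'\sim\nu_t$ and $\hat w\sim\nu$ with $\mathbb E|w-\hat w'|^2\le\theta^2$ and $\mathbb E|\hat w'-\hat w|^2\le\varepsilon^2$. Set
$$w^\circ:=w-\hat w'+\hat w. \tag{15}$$
Then $(\hat w,w^\circ)$ is feasible for $\nu$, and $\mathbb E|w-w^\circ|^2\le\varepsilon^2$. The construction also works with the two centers exchanged. Together with (4), it gives
$$|F_t(y)-y^\top Py-\mathcal F\varphi_{t+1}(y)|\le C(\varepsilon+\rho^{N-t})(1+|y|^2).$$
Both minimizing controls are $O(1+|x|)$, so $[\varphi_t-\mathcal T\varphi_{t+1}]\le C(\varepsilon+\rho^{N-t})$. Now telescope:
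$$\varphi_t-\mathcal T^{N-t}0=\sum_{i=t}^{N-1}\big(\mathcal T^{i-t}\varphi_i-\mathcal T^{i-t}\mathcal T\varphi_{i+1}\big).$$
By (12), $[\varphi_t-\varphi^e]\le C\eta_t$ for a suitable $\rho_1$. This proves the bound on $V_t(x)-V_t(0)$.

Put $F^e(y):=y^\top Py+\mathcal F\varphi^e(y)$, and define $\mathcal Q^e$ from $F^e$ as in (2). Then $\min_u\mathcal Q^e(x,u)=g^e+h(x)$ and
$$|F_t(y)-V_{t+1}(0)-F^e(y)|\le C\eta_t(1+|y|^2). \tag{16}$$
Comparing the two minimizations at $x=0$ gives the second line of (14). Comparing them at a general $x$ gives
$$
\begin{aligned}
\mathcal Q^e(x,\pi_t^*(x))-g^e-h(x)&\le C\eta_t(1+|x|^2),\\
\mathcal Q_t(x,\pi^e(x))-V_t(x)&\le C\eta_t(1+|x|^2).
\end{aligned}\tag{17}
$$
The policy bound follows from the strong convexity of $\mathcal Q^e(x,\cdot)$. ∎

### B. Distributional turnpike

**Theorem 3.** Under Assumptions 1 and 2, estimate (3) holds for every radius $\theta>0$, every horizon $N$ and every optimal pair.

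*Proof.* See Appendix C.

*Remark 2.* The means obey the same bound, and the covariances obey it with $D_0^2$ in place of $D_0$. For $\varepsilon=0$ this is the constrained counterpart of the mean–covariance turnpike of [1]. Estimate (3) concerns the actual laws and needs no Gaussian surrogate.

### C. Quasi-turnpike and receding-horizon policies

As in [1], let $\pi^{(q)}$ use $\pi^e$ for $t<N-q$ and $\pi_t^*$ afterwards. Let $J_N^{\rm wc}$ denote the worst-case $N$-stage cost and $J_N^*$ its minimum. For the balls $\mathbb B(\nu)$, define the worst-case average cost
$$\bar J(\pi):=\limsup_{T\to\infty}\frac1T\sup_{\text{adversaries}}\mathbb E\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$
Let $\pi_q^{\rm rh}$ apply, at every stage, the first control law of problem (2) with horizon $q$.

**Proposition 4.** Under Assumptions 1 and 2, for $0\le q\le N$,
$$0\le J_N^{\rm wc}(\pi^{(q)})-J_N^*\le CD_0^2\big(\rho^q+(N-q)\varepsilon\big).$$
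Moreover, $\min_\pi\bar J(\pi)=\bar J(\pi^e)=g^e$, and there is $q_0$ such that $\bar J(\pi_q^{\rm rh})\le g^e+C(\rho^q+\varepsilon)$ for $q\ge q_0$.

*Proof.* Against any adversary, telescoping $V_t$ bounds the excess cost of $\pi^{(q)}$ by
$$\sum_{t<N-q}\mathbb E\big[\mathcal Q_t(x_t,\pi^e(x_t))-V_t(x_t)\big].$$
Apply (17) and Lemma 1(3) to obtain the first claim.

Theorem 2 with $Q_f=0$ and $\varepsilon=0$ gives $\bar J(\pi)\ge g^e$ for every $\pi$. Telescoping $h$ gives $\bar J(\pi^e)\le g^e$. For large $q$, the linear part of the closed loop of $\pi_q^{\rm rh}$ is uniformly contracting, so $\limsup_t\mathbb E|x_t|^2\le C$ uniformly over adversaries. Telescoping $h$ in the first line of (17) proves the last claim. ∎

## VI. Failure of the turnpike for bounded data

**Theorem 4.** Let $\nu_t\equiv\hat\nu\in\mathcal P_2(\mathbb R^k)$. Suppose that, for some unit vector $e$, $e^\top\hat w\in[\bar c-\omega,\bar c+\omega]$ for $\hat\nu$-almost every $\hat w$. Let $\theta>\omega$. For $\delta>0$, consider the scalar system
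$$x_{t+1}=-(1-\delta)x_t+\delta^2u_t+e^\top w_t,\qquad Q=R=1,\quad Q_f=P,$$
and put $x_c:=\bar c/(2-\delta)$ and $x_0:=x_c+\theta/\delta$. If $\delta$ is small enough, then for every $N$ and every optimal pair, almost surely,
$$(-1)^t(x_t-x_c)\ge\frac{\theta-\omega}{2\delta},\qquad 0\le t\le N. \tag{18}$$

*Proof.* See Appendix D.

*Remark 3.* By (18), consecutive means differ by at least $(\theta-\omega)/\delta$ throughout the horizon. The system satisfies Assumption 1. An empirical $\hat\nu$ satisfies Assumption 2, with $\nu$ a narrow Gaussian smoothing of it. Hence the term $\varepsilon^\alpha$ cannot be deleted from (3). The same system and data satisfy the hypotheses of [1] for all large penalties, so the penalized turnpike does not predict the behavior of the constrained problem.

## VII. Conclusion

Under the controllability and density assumptions above, the Wasserstein-constrained problem has an exponential distributional turnpike at every radius. Empirical centers inherit it up to a horizon-independent error. For a fixed data set, however, the exact turnpike can fail once the radius exceeds half the width of the data.

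The constants in (3) depend on the radius and are not explicit. It remains open whether the controllability of $(A_c,\Xi)$ can be dropped, what the best exponent $\alpha$ is, and whether half the width is the exact threshold for bounded scalar disturbances.

## Appendix A. Proofs in Section III

### Proof of Lemma 2

Put $\tilde S:=\Xi^\top\tilde P\Xi$, $\tilde s:=\lambda_{\max}(\tilde S)$ and $v:=w-\hat w$. For fixed $y$, write
$$V(y+\Xi w)=\tilde s|v|^2-v^\top(\tilde sI-\tilde S)v+G(\hat w,v),$$
where $G$ is continuous and bounded by a multiple of $(1+|\hat w|)(1+|\hat w|+|v|)$. Over feasible pairs $G$ is uniformly integrable, because $\hat w$ has a fixed law and $v$ is bounded in $L^2$.

A maximizing sequence has a feasible weak limit point $(\hat w,v)$. By Fatou's lemma,
$$F(y)\le\mathbb EV(y+\Xi(\hat w+v))+\tilde s\,(\theta^2-\mathbb E|v|^2).$$
Add to $v$ a top eigenvector of $\tilde S$ of squared length $\theta^2-\mathbb E|v|^2$, multiplied by an independent fair sign. The new pair is feasible, and by Jensen's inequality for $\varphi$ it attains $F(y)$.

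Finiteness of (6) forces $\lambda\ge\tilde s$. For an optimal pair, both terms on the right of (7) vanish. Thus the convex function $V(y+\Xi\,\cdot)$ is touched from above at $w$ by $\lambda|\cdot-\hat w|^2$ plus a constant. This gives (8). ∎

### Proof of Lemma 4

*Step 1: the multiplier.* Apply Lemma 2 with $\tilde P=P$ and $\nu'=\nu$. Let $s>0$ be the top eigenvalue of $S$, with unit eigenvector $e$. By (8), an optimal pair satisfies
$$(\lambda-s)\,e^\top(w-\hat w)=s\,e^\top\hat w+e^\top\Xi^\top Py+O(1),$$
where the bounded term comes from $\partial\varphi$. Therefore
$$(\lambda-s)\theta\ge\inf_{z\in\mathbb R}\big\|(|s\,e^\top\hat w+z|-C)_+\big\|_{L^2(\nu)}>0 .$$
The infimum is positive because the norm is continuous, coercive and, since $\nu$ has full support, positive as a function of $z$. Hence $\Lambda:=\lambda I-S\succeq cI$ and $I\preceq\lambda\Lambda^{-1}\preceq CI$.

Put $\psi(w):=\varphi(y+\Xi w)$ and $a:=\Lambda^{-1}(\lambda\hat w+\Xi^\top Py)$. Then
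$$V(y+\Xi w)-\lambda|w-\hat w|^2=y^\top Py+|a|_\Lambda^2-\lambda|\hat w|^2+\psi(w)-|w-a|_\Lambda^2 . \tag{19}$$
By Lemma 3, every maximizer lies within a uniform distance $\ell$ of $a$. Since $|\mathbb Ew-\mathbb E\hat w|\le\theta$, it follows that $|\Lambda^{-1}\Xi^\top Py|\le C$. Consequently $|a|\le C(1+|\hat w|)$. The density $f_a$ of $a$ has a uniform positive lower bound on each cube, and
$$\|\nabla f_a\|_{L^1}\le\|\nabla f\|_{L^1}. \tag{20}$$

*Step 2: quadratic growth at most points.* Let $H(a)$ be a Borel maximizer in (19). Let $\kappa(a)$ be the largest $\kappa\in[0,\frac12]$ such that $\operatorname{gap}(\hat w,w)\ge\kappa|w-H(a)|_\Lambda^2$ for all $w$. This function is Borel, since rational $w$ suffice.

Fix $\kappa\in(0,\frac12]$, and take $v(\cdot)$ from Lemma 3 for the matrix $(1-\kappa)\Lambda$. For any $a'$, put $\bar w:=a'+v(a')$ and $\bar a:=a'+\kappa v(a')$. As functions of $w$,
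$$\psi(w)-|w-\bar a|_\Lambda^2=\big[\psi(w)-(1-\kappa)|w-a'|_\Lambda^2\big]-\kappa|w-\bar w|_\Lambda^2+\text{const}.$$
The bracket is maximal at $\bar w$, so $\kappa(\bar a)\ge\kappa$. Using (9) twice, and then (20),
$$
\begin{aligned}
\mathbb P(\kappa(a)\ge\kappa)&\ge\int f_a(a'+\kappa v(a'))\,da'\\
&\ge1-C\kappa\int_0^1\!\!\int|\nabla f_a|(a'+\tau\kappa v(a'))\,da'\,d\tau\ \ge\ 1-C\kappa .
\end{aligned}
$$
Thus $\mathbb E\kappa(a)^{-1/2}\le C$, and the maximizer is almost surely unique. Every optimal pair therefore has $w=w^*:=H(a)$. This proves uniqueness and statement 1.

*Step 3: statement 2.* The law of $a$ dominates $c_r\mathsf U_r$ for some uniform $c_r>0$. Restrict $\mathsf U_r$ to $[-r+\ell,r-\ell]^k$ and push it forward by $H$. The image has mass $(1-\ell/r)^k$ and is dominated by $\mu_{\varphi,y}/c_r$. It is supported in $[-r,r]^k$, so by (9) it is also dominated by $\mathsf U_r$.

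*Step 4: statement 3.* Let $\Delta:=w-w^*$. By (7), $\mathbb E[\kappa(a)|\Delta|^2]\le C\eta$. Hölder's inequality gives
$$\mathbb E|\Delta|^{2/3}\le\big(\mathbb E\kappa(a)|\Delta|^2\big)^{1/3}\big(\mathbb E\kappa(a)^{-1/2}\big)^{2/3}\le C\eta^{1/3}.$$
Next, $\mathbb E|w-\hat w|^2\le\theta^2=\mathbb E|w^*-\hat w|^2$, and $w^*-\hat w$ is bounded in $L^4$. Hence
$$\mathbb E|\Delta|^2\le-2\,\mathbb E\,(w^*-\hat w)^\top\Delta\le C\big(\mathbb E|\Delta|^{4/3}\big)^{3/4}\le C\big(\mathbb E|\Delta|^{2/3}\,\mathbb E|\Delta|^2\big)^{3/8},$$
which yields the second bound in (10).

Finally, $w_\varphi(y',\cdot)$ is $C|y-y'|$-optimal at $y$. So $y\mapsto w_\varphi(y,\cdot)$ is continuous into $L^2(\nu)$ and has a jointly Borel version. ∎

## Appendix B. Proofs in Section IV

### Proof of Proposition 1

For a convex $\varphi$ and a direction $d$, let $\sigma_\varphi(d)\in[0,\infty]$ be the least $\sigma$ such that
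$$\varphi(x+\tau d)+\varphi(x-\tau d)-2\varphi(x)\le\sigma^2\tau^2\qquad\text{for all }x,\tau .$$
It equals the supremum of $(d^\top\nabla^2\tilde\varphi(x)d)^{1/2}$ over all $x$ and all mollifications $\tilde\varphi$ of $\varphi$. Hence it is subadditive in $d$.

Suppose that $\varphi$ is smooth and $\sigma:=\sigma_\varphi(d)<\infty$. The gradients $p,p'$ at points $z,z'$ then satisfy
$$\big(d^\top(p-p')\big)^2\le\sigma^2(p-p')^\top(z-z'). \tag{21}$$
To see this, optimize over $\tau$ in
$$\varphi(z)+p^\top(z'+\tau d-z)\le\varphi(z'+\tau d)\le\varphi(z')+\tau d^\top p'+\sigma^2\tau^2/2,$$
and add the symmetric inequality.

*Step 1: averaging controls the curvature created by the adversary.* Fix $\varphi\in\mathcal C$ and $y$, and take $\Lambda$ and $f_a$ from the proof of Lemma 4. Define the convex functions
$$\chi(\zeta):=\max_v\{\varphi(\zeta+\Xi v)-|v|_\Lambda^2\},\qquad G(\zeta):=\int\chi(\zeta+\Xi a)f_a(a)\,da .$$
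We claim that
$$\sigma_G(d)\le C\sigma_\varphi(d),\qquad \sigma_G(\Xi\xi)\le C|\xi|\quad(\xi\in\mathbb R^k). \tag{22}$$
Keeping $\Lambda$ and $f_a$ fixed, we may mollify $\varphi$. We may also replace $\chi$ by
$$\chi_\beta(\zeta):=\frac1\beta\log\int\exp\big(\beta[\varphi(\zeta+\Xi v)-|v|_\Lambda^2]\big)\,dv .$$
Indeed, these functions are uniformly Lipschitz and converge pointwise to $\chi$ as $\beta\to\infty$, so bounds on second differences pass to the limit.

Let $\langle\cdot\rangle$ be the average in $v$ under the normalized exponential weight. Put $p:=\nabla\varphi(\zeta+\Xi v)$ and $\bar v(\zeta):=\langle v\rangle$. Integration by parts gives $2\Lambda\bar v=\Xi^\top\langle p\rangle$, so $|\bar v|\le C$. Differentiation gives
$$\partial_d^2\chi_\beta=\langle\partial_d^2\varphi\rangle+\beta\operatorname{Var}(d^\top p),\qquad \operatorname{div}_a\bar v(\zeta+\Xi a)\big|_{a=0}=\beta\operatorname{tr}\operatorname{Cov}(v,\Xi^\top p).$$
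Applying (21) to two independent copies of $v$ shows that $\operatorname{Var}(d^\top p)\le\sigma^2\operatorname{tr}\operatorname{Cov}(v,\Xi^\top p)$. Therefore
$$\partial_d^2\chi_\beta(\zeta+\Xi a)\le\sigma^2\big(1+\operatorname{div}_a\bar v(\zeta+\Xi a)\big).$$
Integrate against $f_a$, integrate by parts and use (20). This proves the first bound in (22). For the second, move one of the two derivatives in the direction $\Xi\xi$ onto $f_a$ and use $|\nabla\chi_\beta|\le C$.

*Step 2: one Bellman step.* Use the multiplier of $y$ at the point $y+\tau d$, and put $d':=\Lambda^{-1}\Xi^\top Pd$. Weak duality and (19) give
$$\mathcal F\varphi(y+\tau d)\le\text{const}+\mathbb E|a+\tau d'|_\Lambda^2+G\big(y+\tau(d+\Xi d')\big),$$
with equality at $\tau=0$. For any $\xi$, write $d+\Xi d'=(d+\Xi\xi)+\Xi(d'-\xi)$. Since $y$ is arbitrary, (22) yields
$$\sigma_{\mathcal F\varphi}(d)\le C\big(\sigma_\varphi(d+\Xi\xi)+|d|+|\xi|\big). \tag{23}$$
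Freezing the minimizer in (5) gives $\sigma_{\mathcal T\varphi}(d)\le\sigma_{\mathcal F\varphi}(A_cd)$.

*Step 3: controllability.* Given $d_0$, choose inputs with $|\xi_i|\le C|d_0|$ that steer $d_{i+1}=A_cd_i+\Xi\xi_i$ to $d_n=0$. Since $\sigma_\varphi(0)=0$, applying Step 2 $n$ times gives $\sigma_{\mathcal T^n\varphi}(d_0)\le C|d_0|$. A convex function with this bound has a Lipschitz gradient. By (23), the same is true of $\mathcal F\varphi$ for $\varphi\in\mathcal D$.

Finally, $2(R+B^\top PB)b_\varphi=-B^\top q$, where $q=\nabla\mathcal F\varphi(y_\varphi(x))$. Increments between two states therefore satisfy
$$2\Delta b^\top(R+B^\top PB)\Delta b+\Delta q^\top\Delta y=\Delta q^\top A_c\Delta x .$$
A Lipschitz gradient of a convex function satisfies $\Delta q^\top\Delta y\ge c|\Delta q|^2$. Hence $|\Delta q|+|\Delta b|\le C|\Delta x|$. ∎

### Proof of Proposition 2

As a function of $\mathbf w=(w_1,\dots,w_n)$, the state after $n$ steps is
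$$\Psi_x(\mathbf w)=\Gamma\mathbf w+E_x(\mathbf w),\qquad \Gamma:=[A_c^{n-1}\Xi,\dots,\Xi].$$
By Lemma 1, $|E_x|\le C(1+r_0)$. By Proposition 1, $\Psi_x$ is $C$-Lipschitz. Since $\Gamma$ has rank $n$, we can split the coordinates as $(\mathbf w',\mathbf w'')$ so that $\Gamma\mathbf w=\Gamma_1\mathbf w'+\Gamma_2\mathbf w''$ with $\Gamma_1$ square and invertible.

There is $c\in(0,1)$, depending only on $\Gamma$, with the following property for all $r$ large in terms of $r_0$. If $|z|_\infty,|\mathbf w''|_\infty\le cr$, then the continuous map
$$\mathbf w'\mapsto\Gamma_1^{-1}\big(z-\Gamma_2\mathbf w''-E_x(\mathbf w',\mathbf w'')\big)$$
sends $[-r,r]^n$ into itself. By Brouwer's theorem, the image of $[-r,r]^n$ under $\Psi_x(\cdot,\mathbf w'')$ contains $[-cr,cr]^n$.

A $C$-Lipschitz map multiplies volume by at most $C^n$. Integrating over $\mathbf w''$ therefore gives
$$(\Psi_x)_\#\mathsf U_r^{\otimes n}\ge c_0\tilde{\mathsf U},$$
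where $\tilde{\mathsf U}$ is uniform on $[-cr,cr]^n$ and $c_0:=c^{nk}C^{-n}$. The constant $c_0$ does not depend on $r$.

Now fix $r$ so large that $(1-\ell/r)^{nk}\ge1-c_0/4$. Apply Lemma 4(2) conditionally at each step. The law of $\mathbf w$ then dominates $c_r^n$ times a submeasure of $\mathsf U_r^{\otimes n}$ of mass at least $1-c_0/4$. So the law of the endpoint dominates $c_r^n$ times a submeasure of $c_0\tilde{\mathsf U}$ of mass at least $3c_0/4$. Two such submeasures share mass at least $c_0/2$. Take $\delta_0:=c_r^nc_0/2$. ∎

### Proof of Proposition 3

*Step 1: linear contraction, following [13].* Put $Y(x):=|x|_*^2$. By Lemma 1 there are $\gamma<1$ and $C_1>0$ such that $\mathsf PY\le\gamma Y+C_1$ for every nonempty product $\mathsf P$ of kernels with indices in $\mathcal C$. In particular, these products are bounded for $[\cdot]$.

Let $r_1:=4C_1/(1-\gamma)$. Take $\delta_0$ from Proposition 2 for the set $\{Y\le r_1\}$, and put $\beta:=\delta_0/(2C_1)$. Write $\bar Y:=Y(x)+Y(x')$, and suppose that $|\psi(x)-\psi(x')|\le2+\beta\bar Y$ for all $x,x'$. For an $n$-fold product $\mathsf P$ with indices in $\mathcal D$, maximal coupling gives
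$$|\mathsf P\psi(x)-\mathsf P\psi(x')|\le\begin{cases}2-\delta_0+\beta\gamma\bar Y,&\bar Y\le r_1,\\ 2+\beta\frac{1+\gamma}2\bar Y,&\bar Y>r_1.\end{cases}$$
Both expressions are at most $\bar\rho\,(2+\beta\bar Y)$ for a fixed $\bar\rho<1$. The seminorm contracted here is equivalent to $[\cdot]$, so (11) follows.

*Step 2: linearization.* For $\phi,\phi'\in\mathcal C$, put $y:=y_\phi(x)$ and $y':=y_{\phi'}(x)$. Inserting each problem's optimizers into the other gives
$$\int(\phi'-\phi)(y'+\Xi w)\,d\mu_{\phi,y'}\le\mathcal T\phi'(x)-\mathcal T\phi(x)\le\int(\phi'-\phi)(y+\Xi w)\,d\mu_{\phi',y}. \tag{24}$$

Let $\varphi^\tau:=(1-\tau)\varphi+\tau\varphi'\in\mathcal C$. Take $\tau_i\to\tau$ in $[0,1]$ with $\tau_i\ne\tau$, and set
$$\Delta_i^j:=\frac{\mathcal T^j\varphi^{\tau_i}-\mathcal T^j\varphi^\tau}{\tau_i-\tau},\qquad \Delta^j:=\mathsf P_{\mathcal T^{j-1}\varphi^\tau}\cdots\mathsf P_{\varphi^\tau}(\varphi'-\varphi).$$
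We show by induction on $j$ that $|\Delta_i^j(x)|\le C_j(1+|x|)$ with $C_j$ independent of $i$, and that $\Delta_i^j(x_i)\to\Delta^j(x)$ whenever $x_i\to x$.

This is clear for $j=0$. For the induction step, apply (24) at $x_i$ with $\phi=\mathcal T^j\varphi^\tau$ and $\phi'=\mathcal T^j\varphi^{\tau_i}$. The growth bound follows at once. Since $|\phi'-\phi|\le C_j|\tau_i-\tau|(1+|\cdot|)$, strong convexity in $b$ shows that $y$ and $y'$ tend to $y_\phi(x)$. By (10), both worst-case laws in (24) tend to $\mu_{\phi,y_\phi(x)}$ in $W_2$. By the induction hypothesis and uniform integrability, both bounds in (24), divided by $\tau_i-\tau$, tend to $\mathsf P_\phi\Delta^j(x)$.

Thus $\partial_\tau\mathcal T^j\varphi^\tau=\Delta^j$. At most $n$ kernels in $\Delta^j$ have an index outside $\mathcal D$, so $[\Delta^j]\le C\rho^j[\varphi'-\varphi]$ by Step 1. The mean value theorem in $\tau$ gives (12). ∎

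## Appendix C. Proof of Theorem 3

Write $Z_i:=(x_i,u_i,w_i)$ and $y_i:=Ax_i+Bu_i$ for the optimal process. The sequence $\eta_i$ is nondecreasing and at most $2$.

*Step 1: the adversary is almost stationary.* At each stage, perform the gluing (15) conditionally on the past. Optimal couplings can be selected measurably [19, Cor. 5.22]. This produces $\hat w_i\sim\nu$, independent of the past, and a conditionally feasible pair $(\hat w_i,w_i^\circ)$.

By (14) and (16), this pair is $C\eta_i(1+|x_i|^2)$-optimal for $\mathcal F\varphi^e(y_i)$. Put $w_i^e:=w_{\varphi^e}(y_i,\hat w_i)$. Then (10) and Lemma 1(3) give
$$\mathbb E|w_i-w_i^e|^{2/3}\le CD_0^2\eta_i^{1/3},\qquad \mathbb E|w_i-w_i^e|^2\le CD_0^2\eta_i^{1/5}. \tag{25}$$
The state satisfies
$$x_{i+1}=A_ix_i+\big(Bb_i(x_i)+\Xi w_i^e\big)+\Xi(w_i-w_i^e).$$
Products of the $A_i$ decay exponentially, and the middle term is bounded in $L^4$ by Lemma 4(1). Hence $Z_t=Z_t'+Z_t''$, where
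$$\mathbb E|Z_t'|^4\le C,\qquad \mathbb E|Z_t''|^2\le CD_0^2\big(\rho^t+\eta_t^{1/5}\big). \tag{26}$$

*Step 2: comparison over $j\le t$ steps.* Start at $\tilde x_{t-j}:=x_{t-j}$ and run (1) with
$$\tilde u_i:=\pi^e(\tilde x_i),\qquad \tilde y_i:=A\tilde x_i+B\tilde u_i,\qquad \tilde w_i:=w_{\varphi^e}(\tilde y_i,\hat w_i).$$
This is a Markov chain with kernel $\mathsf P_e$. Write $\tilde Z_i:=(\tilde x_i,\tilde u_i,\tilde w_i)$.

For fixed $y$, the convex function $y'\mapsto\int h(y'+\Xi w)\,d\mu_{\varphi^e,y}$ lies below $F^e$ and touches it at $y$. It therefore lies above the tangent plane of $F^e$ at $y$. Since $\nabla F^e$ is Lipschitz, the map $w_{\varphi^e}(y,\cdot)$ is $C|y-y'|^2$-optimal at $y'$. So (10) gives
$$\mathbb E|w_i^e-\tilde w_i|^{2/3}\le C\,\mathbb E|y_i-\tilde y_i|^{2/3}.$$
The exponent is the same on both sides, so this bound can be iterated. Theorems 1 and 2 also give
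$$|u_i-\tilde u_i|\le C|x_i-\tilde x_i|+C\eta_i^{1/2}(1+|x_i|).$$
Together with (25), these bounds yield, for $t-j\le i\le t$,
$$\mathbb E|Z_i-\tilde Z_i|^{2/3}\le C\,\mathbb E|x_i-\tilde x_i|^{2/3}+CD_0^2\eta_t^{1/3}.$$
Since $|x_{i+1}-\tilde x_{i+1}|\le C|Z_i-\tilde Z_i|$, there is $C_2>1$ with
$$\mathbb E|Z_t-\tilde Z_t|^{2/3}\le C_2^{j+1}D_0^2\eta_t^{1/3}.$$

*Step 3: conclusion.* By (13), $\tilde Z_t$ can be coupled with $Z^e\sim\mathcal L^e$ so that they differ with probability at most $CD_0^2\rho^j$. Choose
$$j:=\min\Big\{t,\Big\lfloor\frac{\log(2/\eta_t)}{6\log C_2}\Big\rfloor\Big\}.$$
Then $X:=Z_t-Z^e$ satisfies
$$\vartheta:=\mathbb E\min\{1,|X|^{2/3}\}\le CD_0^2(\rho^t+\eta_t^c).$$
Split $\mathbb E|X|^2$ according to the event $\{|X|>1\}$, which has probability at most $\vartheta$. The Cauchy–Schwarz inequality gives
$$\mathbb E|X|^2\le\vartheta+2\,\mathbb E|Z_t''|^2+2\big(\mathbb E|Z_t'-Z^e|^4\big)^{1/2}\vartheta^{1/2}.$$
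The law $\mathcal L^e$ has a finite fourth moment. With (26), this proves (3) after increasing $\rho$ and choosing $\alpha$ small. ∎

## Appendix D. Proof of Theorem 4

Here constants depend only on $(\bar c,\omega,\theta)$, and asymptotics refer to $\delta\to0$, uniformly in the horizon. Put $a:=1-\delta$ and $d:=\int e^\top w\,d\hat\nu$. Write $U_j:=V_{N-j}$, which does not depend on $N$.

The Riccati equation reads $1/P=1-a^2/(1+\delta^4P)$. It gives
$$\frac1{3\delta}\le P\le\frac1{1-a^2}\le\frac1\delta,\qquad \frac1{1-a^2}-P\le\delta .$$
Since $P_t\equiv P$ and $|A_c|\le a$, the recursion in the proof of Lemma 1 shows that $U_j(x)-Px^2$ is convex and $C\delta^{-2}$-Lipschitz. Thus all subgradients of $U_j$ and $F_t$ at $x$ are bounded by $C\delta^{-2}(1+\delta|x|)$.

Let $T_0$ be the Bellman operator with $u=0$ imposed. Bounding $F_t$ from below by a tangent at $-ax$ gives
$$|\pi_t^*(x)|\le C(1+\delta|x|),\qquad 0\le T_0U_j(x)-U_{j+1}(x)\le C(1+\delta^2x^2). \tag{27}$$

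*Step 1: $U_j$ is nearly even.* By (27), Jensen's inequality and the subgradient bound,
$$U_{j+1}(x)\ge U_j(-ax+d)-C(1+\delta^2x^2)\ge U_j(-x)-C(\delta^{-2}+x^2).$$
For an upper bound, use the optimal $j$-stage controller during the first $j$ stages. By (27), $\mathbb Ex_j^2\le C(\delta^{-2}+x^2)$ against every adversary. Also $(U_1-U_0)(z)\le CP(1+|z|)$. Hence
$$U_{j+1}(x)\le U_j(x)+\sup\mathbb E(U_1-U_0)(x_j)\le U_j(x)+C(\delta^{-2}+x^2).$$
The two bounds give
$$|U_j(x)-U_j(-x)|\le C(\delta^{-2}+x^2). \tag{28}$$

*Step 2: the profile of $U_j$.* Let $|x|\le4(\theta+\omega)/\delta$ and $J:=\min\{j,\lceil\delta^{-5/4}\rceil\}$. By (27),
$$U_j(x)=\sup\mathbb E\Big[\sum_{i<J}x_i^2+U_{j-J}(x_J)\Big]+O(J),$$
where $x_{i+1}=-ax_i+e^\top w_i$ starts at $x$ and the supremum is over adversaries.

Write $e^\top w_i$ as $d+m_i$ plus a martingale difference of bounded variance, where $|m_i|\le\theta$. Define $\bar x_0:=x$ and $\bar x_{i+1}:=-a\bar x_i+m_i$. The contributions of $d$ alternate in sign, so $\mathbb E|x_i-\bar x_i|^2\le C/\delta$. Replacing $x_i$ by $\bar x_i$ therefore changes the objective by $O(J\delta^{-3/2}+\delta^{-5/2})=O(\delta^{-11/4})$.

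Moreover,
$$|\bar x_i|\le r_i:=a^i|x|+\theta(1-a^i)/\delta .$$
Equality holds when the adversary translates $\hat\nu$ by $\pm\theta e$ with suitably alternating signs. Convexity of $U_{j-J}$ and (28) now give
$$U_j(x)=\sum_{i<J}r_i^2+U_{j-J}(r_J)+O(\delta^{-11/4}).$$
The term $U_{j-J}(r_J)-Pr_J^2$ vanishes if $J=j$. Otherwise it varies with $x$ by at most $C\delta^{-3}a^J=o(1)$.

The remaining sum $\sum_{i<J}r_i^2+Pr_J^2$ is a quadratic polynomial in $|x|$. Its leading coefficient lies between $P$ and $1/(1-a^2)$, and its linear coefficient $\ell_j$ is nonnegative. Therefore
$$U_j(x)-U_j(0)=Px^2+\ell_j|x|+O(\delta^{-11/4}).$$
Take difference quotients of length $\delta^{-7/8}$ and use convexity. For $(\theta-\omega)/8\le\delta|z|\le3(\theta+\omega)$, every $p\in\partial U_j(z)$ satisfies
$$p=2Pz+\ell_j\operatorname{sign}z+O(\delta^{-15/8}). \tag{29}$$

*Step 3: the adversary pushes outward.* Let $(\theta-\omega)/4\le\delta|y|\le\frac52(\theta+\omega)$, and consider an optimal feasible pair for $U_j$ at $y$. By Lemma 2, $\lambda\ge P>0$ and $w-\hat w=ve$ for a scalar $v$, with
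$$\mathbb Ev^2=\theta^2,\qquad 2\lambda v\in\partial U_j(y+e^\top\hat w+v)\quad\text{almost surely}.$$
The event $|v|\le\theta$ has positive probability. On it, (29) gives $2\lambda|v|\ge c\delta^{-2}$. Hence $\lambda\ge c\delta^{-2}$.

The global subgradient bound gives $2\lambda|v|\le C\delta^{-2}(1+\delta|v|)$, so $|v|\le C$ almost surely. Thus (29) applies almost surely, and
$$2\lambda v=(2Py+\ell_j\operatorname{sign}y)(1+o(1))$$
with a deterministic bound on the error. Since $\mathbb Ev^2=\theta^2$, we conclude that $v=\theta\operatorname{sign}y+o(1)$ almost surely.

*Step 4: the oscillation persists.* Suppose that
$$\tfrac12(\theta-\omega)\le\delta|x_t-x_c|\le2(\theta+\omega). \tag{30}$$
By (27), $y=-ax_t+\delta^2u_t=-ax_t+o(1)$. So Step 3 applies, with $\operatorname{sign}y=-\operatorname{sign}(x_t-x_c)$. Since $x_c=-ax_c+\bar c$,
$$x_{t+1}-x_c=-a(x_t-x_c)+(e^\top\hat w-\bar c)+\theta\operatorname{sign}y+o(1).$$
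The sign of $x-x_c$ therefore flips, and
$$\theta-\omega-o(1)\le|x_{t+1}-x_c|-a|x_t-x_c|\le\theta+\omega+o(1).$$
For small $\delta$, this gives (30) at time $t+1$. Since (30) holds at $t=0$ with $x_0>x_c$, induction proves (18). ∎
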